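# Transmitting quantum information together with its energy: Capacity and exact fidelity without a shared clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical Landauer principle relates a channel's classical capacity to its ability to transmit work, using messages that are diagonal in energy. We ask how well a channel can transmit quantum systems that carry energy, when sender and receiver have unlimited work but no common clock. We consider finite-dimensional, time-translation covariant, aperiodic channels, with all energy levels commensurate. We prove three single-letter results. They hold for every such channel assisted by entanglement between zero-energy systems, and for every degradable one without assistance. First, the capacity is a max–min ratio of free energies of the channel and of the message. Second, at all but countably many rates, the optimal worst-case fidelity converges to the inverse of a fractional covering number. It can fall through the values $1,1/2,1/3,\dots$, so the strong converse property fails. Third, for thermal messages below the ordinary quantum capacity, the limiting fidelity is fixed by their energy variance and a rate-constrained Fisher information. For the remaining unassisted channels, we give a multi-letter capacity formula and decide when the capacity is positive.

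## I. Introduction

Information is carried by physical systems, and physical systems have energy. Hsieh [1] showed that sending $n$ classical bits is equivalent, up to one-shot error terms, to sending $nk_BT\ln2$ of work. A difficulty in any such statement is to separate energy that was *transmitted* from energy that was supplied locally. Reference [1] does this by counting only the work stored in correlations. It closes by asking for similar links between information transmission, symmetry and unspeakable coherence.

Coherence gives a stringent version of this test. A battery can supply any amount of energy, but without a clock it cannot supply a superposition of two energies. If such superpositions arrive intact, they came through the channel. This leads to the following question.

> **(Central Question)** *At what rate, and with what fidelity, can a noisy channel transmit quantum systems together with their energy?*

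We answer it for the channels described in the abstract. A message has an entropy–energy curve, and a channel turns out to have a family of such curves, one for each state of its environment. Theorem 1 expresses the limiting fidelity through the number of channel curves needed to cover the message curve. Theorem 2 deduces the capacity, which is the largest rate at which one curve suffices. Corollaries 1 and 2 give a no-go result and a staircase of fidelities. Theorem 3 treats messages in a thermal state.

Our codes are covariant codes, whose study began with Refs. [3,4]. Messages without energy can be sent without a common reference frame [2]. For messages with energy, Refs. [4,6,7] bound the error from below when the Hamiltonian lies in the Kraus span of the noise. Near-optimal constructions are known for logical systems much smaller than the block length [5,8], and Refs. [9] bound the recovery error for symmetric scrambling. The Kraus span also governs precision in metrology [10], and trade-offs between sensing and classical communication have been studied [22]. To our knowledge, no capacity formula or exact fidelity was known when the entropy and the energy range of the message both grow linearly with the block length.

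Section II gives the framework, Secs. III–V contain the theorems, and Sec. VI concludes. The lemmas are proved in the Appendix.

## II. Framework

All systems are finite-dimensional. Entropies are in nats, and $k_B=\hbar=1$. Every Hamiltonian has integer spectrum in a common unit, and Hamiltonians add under composition. A system is *neutral* if its Hamiltonian is zero. We write $U_t=e^{-iHt}$ and $\mathcal U_t=U_t(\cdot)U_t^\dagger$ on any system, and $\int dt$ for the average over $[0,2\pi)$. The state $\Phi_k$ is maximally entangled of rank $k$.

### A. Covariant Channels

A channel is *covariant* if it intertwines the time translations $\mathcal U_t$ on its input and output. Energy-conserving interactions with heat baths and with batteries in energy eigenstates are covariant. A covariant channel has a Stinespring isometry that conserves energy [16].

Throughout, $\mathcal N:A\to B$ is covariant, with isometry $V:A\to BE$ satisfying $VH_A=(H_B+H_E)V$, and with complementary channel $\mathcal N^c$. We also assume throughout that $\mathcal N$ is *aperiodic*, meaning that $\mathcal N\circ\mathcal U_t\neq\mathcal N$ for $0<t<2\pi$. This excludes, for example, a perfect measurement of the parity of the energy.

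The *Kraus span* $\mathcal S$ is the range of the adjoint $\mathcal N^{c\dagger}$. Define
$$
\Delta_{\mathcal N}:=\max_{\mathcal N^c(\rho_0)=\mathcal N^c(\rho_1)}{\rm tr}[H_A(\rho_1-\rho_0)]=2\min_{X=X^\dagger\in\mathcal S}\|H_A-X\|_\infty. \tag{1}
$$
The equality is norm duality, since these differences $\rho_1-\rho_0$ are exactly the Hermitian operators orthogonal to $\mathcal S$ with trace norm at most $2$.

### B. Clock-Free Transmission Tasks

The message consists of copies of a system $M$ whose lowest energy is $0$ and whose highest is $\Delta_M>0$. At rate $R>0$, we send $L=M^{\otimes m}$, with $m=\lfloor Rn\rfloor$, through $\mathcal N^{\otimes n}$. The assistance $\Theta$ is either none ($\Theta=0$) or entanglement ($\Theta={\rm ea}$).

**Definition 1.** (Clock-Free Codes) A code consists of a state $\chi$ on neutral systems $K_AK_B$, which are trivial if $\Theta=0$, and covariant channels $\mathcal E:LK_A\to A^n$ and $\mathcal D:B^nK_B\to L$. Let $\Lambda$ be the resulting channel on $L$, and let $F(\xi,\Lambda)$ be its entanglement fidelity (squared overlap) on a state $\xi$. Set
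$$
F_n^\Theta(R):=\sup_{\rm codes}\min_\xi F(\xi,\Lambda).
$$
The *capacity* $C_\Theta$ is the supremum of the rates with $F_n^\Theta(R)\to1$, or zero if there are none.

It is convenient to give both parties perfect clocks that differ by an unknown offset $t$.

**Fact 1.** (Unknown Offset) *For arbitrary channels $\mathcal E,\mathcal D$, let $\Lambda_t=\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal U_t\circ\mathcal E$, with $\chi$ understood, and let $\bar\Lambda=\int dt\,\Lambda_t\circ\mathcal U_{-t}$. Some clock-free code has worst-case fidelity at least that of $\bar\Lambda$, and the same fidelity as $\bar\Lambda$ on every stationary state.*

*Proof.* Replace $\mathcal E$ by $\int dt\,\mathcal U_t\circ\mathcal E\circ\mathcal U_{-t}$, and likewise $\mathcal D$. By covariance of $\mathcal N$, the new code implements $\int ds\,\mathcal U_s\circ\bar\Lambda\circ\mathcal U_{-s}$. $\square$

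### C. Entropy Curves and Compatible Energies

For a state $\xi$ on $A^j$, define
$$
I_0(\xi):=S[\mathcal N^{\otimes j}(\xi)]-S[\mathcal N^{c\otimes j}(\xi)],\qquad I_{\rm ea}(\xi):=\tfrac12[S(\xi)+I_0(\xi)].
$$
The ordinary quantum capacity is $Q_\Theta=\sup_{j,\xi}I_\Theta(\xi)/j$.

We call $(\Theta,\mathcal N)$ an *additive pair* if $\Theta={\rm ea}$, or if $\Theta=0$ and $\mathcal N$ is degradable. For an additive pair, $I_\Theta$ is nonnegative, concave and subadditive over channel uses [17].

The *entropy curve* of the message is
$$
s_M(x):=\max\{S(\sigma):{\rm tr}(H_M\sigma)=x\},\qquad 0\le x\le\Delta_M.
$$
It is continuous and concave, and positive in the interior. Let $d_w$ be the degeneracy of the level $w$ of $L$, and $\pi_w$ the maximally mixed state on that level. Subadditivity gives $d_w\le e^{ms_M(w/m)}$. By the method of types, each $x$ has a sequence of levels $w_x$ with
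$$
w_x/m\to x,\qquad (\ln d_{w_x})/m\to s_M(x). \tag{2}
$$

**Definition 2.** (Compatible Energies) A finite set $X\subset[0,\Delta_M]$ is *$R$-compatible* if there are states $\rho_x$ on $A$, for $x\in X$, such that

- (a) $\mathcal N^c(\rho_x)$ does not depend on $x$;
- (b) ${\rm tr}(H_A\rho_x)-Rx$ does not depend on $x$;
- (c) $I_\Theta(\rho_x)\ge Rs_M(x)$.

It is *asymptotically $R$-compatible* if there are states $\xi_{x,j}$ on $A^j$ such that, for all $x,x'\in X$ and as $j\to\infty$,
$$
\|\mathcal N^{c\otimes j}(\xi_{x,j}-\xi_{x',j})\|_1\to0,\quad
\tfrac1j{\rm tr}[H_{A^j}(\xi_{x,j}-\xi_{x',j})]\to R(x-x'),\quad
\liminf\tfrac1jI_\Theta(\xi_{x,j})\ge Rs_M(x).
$$

Thus the inputs must carry the energy and the entropy of the message while looking identical to the environment. Taking tensor powers shows that compatible sets are asymptotically compatible.

## III. Entropic Bounds on the Optimal Fidelity

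### A. The Limiting Fidelity

Define
$$
\varphi(R):=\inf_p\ \max_{X\ R\text{-compatible}}p(X),
$$
where $p$ runs over finitely supported probability distributions on $[0,\Delta_M]$. By linear programming duality, $1/\varphi(R)$ is the supremum of the fractional covering numbers of finite sets of energies by compatible sets. Define $\varphi^\infty\ge\varphi$ in the same way with asymptotically compatible sets.

**Theorem 1.** (Optimal Worst-Case Fidelity) *Let $\mathcal N$ be covariant and aperiodic, and let $0<R<R'$. For either $\Theta$,*
$$
\liminf_{n\to\infty}F_n^\Theta(R)\ge\varphi^\infty(R')\ge\varphi(R').
$$
*For an additive pair, also*
$$
\limsup_{n\to\infty}F_n^\Theta(R)\le\varphi(R),
$$
*and hence $F_n^\Theta(R)\to\varphi(R)$ for all but countably many $R$.*

The last claim follows because $\varphi$ is nonincreasing for an additive pair. Indeed, mixing each $\rho_x$ with one fixed state, with weights $R/R'$ and $1-R/R'$, turns $R'$-compatibility into $R$-compatibility.

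### B. Proof of the Upper Bound

Take any code. Let the sender apply a shared uniformly random permutation to the inputs, and let the receiver undo it. This does not change $\Lambda$. Purify all steps, and feed in a maximally entangled state $\Phi^{(w)}$ between the level $w$ and the corresponding sector of a reference $L'$.

Let $\Psi_w$ be the encoded vector on $L'KGA^n$. Here $K$ is the receiver's pre-shared system, including a copy of the permutation. The system $G$ holds the encoder's environment and all remaining purifying systems, including the sender's copy of the permutation. The marginal of $\Psi_w$ on $A^n$ is permutation invariant, its marginal on $L'K$ is a product $\pi_w\otimes\chi_K$, and
$$
(H_{A^n}+H_G)\Psi_w=w\Psi_w. \tag{3}
$$
Let $Y$ be the decoder's isometry, and put $\Gamma_w=\langle\Phi^{(w)}|YV^{\otimes n}$ and $g_w=\Gamma_w\Psi_w$. The vector $g_w$ lives on $G$, $E^n$ and the decoder's environment. Since the sectors of $L'$ are orthogonal,
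$$
F\Big(\sum_wp_w\pi_w,\Lambda\Big)=\Big\|\sum_wp_wg_w\Big\|^2. \tag{4}
$$

We call a quantity *negligible* if it decays faster than every power of $n$, uniformly over the codes, states and outcomes involved.

**Lemma 1.** (Constrained Strong Converse) *Consider an additive pair and fix $\delta>0$. Let $P$ be a permutation-invariant projector on $A^n$, and let $0\le Z\le\mathbb I$ act on $E^n$. Suppose that*
$$
\min\{{\rm tr}[P\rho^{\otimes n}],\ {\rm tr}[Z\mathcal N^c(\rho)^{\otimes n}]\}
$$
*is negligible on the states $\rho$ with $I_\Theta(\rho)\ge(\ln d_w)/n-\delta$. Then $\|\sqrt Z\,\Gamma_wP\Psi_w\|$ is negligible.*

Fix $p$, and use the input $\sum_xp_x\pi_{w_x}$ with the levels of Eq. (2). Measure the energy $e$ of $G$. Also perform an informationally complete measurement on each $E$, and record the frequencies $\mathbf f$ of the results. Let $Z_o$ be the POVM element of the outcome $o=(e,\mathbf f)$, and put $q(o|x)=\langle g_{w_x}|Z_o|g_{w_x}\rangle$. Only polynomially many outcomes occur, and $\sum_oq(o|x)\le1$.

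Let $X_o$ consist of those $x$ in the support of $p$ for which some state $\rho$ satisfies three conditions:

- $|{\rm tr}(H_A\rho)-(w_x-e)/n|\le\delta$;
- the outcome distribution of $\mathcal N^c(\rho)$ is within $\delta$ of $\mathbf f$;
- $I_\Theta(\rho)\ge Rs_M(x)-2\delta$.

By Eq. (3), projecting $G$ onto energy $e$ is the same as projecting $A^n$ onto energy $w_x-e$. Hoeffding's inequality [23] and Lemma 1 therefore show that $q(o|x)$ is negligible for $x\notin X_o$.

For small $\delta$ and large $n$, every $X_o$ is $R$-compatible. Otherwise one of the finitely many incompatible subsets of the support would satisfy (a)–(c) to arbitrary accuracy, and a convergent subsequence of states would make it compatible.

Equation (4) and the Cauchy–Schwarz inequality now give
$$
F\le\sum_o\Big(\sum_{x\in X_o}p_x\sqrt{q(o|x)}\Big)^2+o(1)
\le\sum_op(X_o)\sum_xp_xq(o|x)+o(1)\le\max_Xp(X)+o(1),
$$
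where the maximum is over compatible sets. Taking the infimum over $p$ proves the bound. $\square$

### C. Proof of the Lower Bound

We use a different code for each energy, and arrange that all of them leave the environment in the same state. The first ingredient is a version of the decoupling construction of Refs. [11].

**Lemma 2.** (Coding with a Prescribed Environment) *Let $V:A\to BE$ be any isometry and $0<\epsilon<1/2$. Let $\sigma$ be a state on $A$, let $\phi_{A'BE}$ be the image under $V$ of its purification, and let $P$ be a projector with ${\rm tr}(P\sigma)\ge1-\epsilon$. Suppose positive integers $d,k$ satisfy*
$$
\ln(2dk/\epsilon^2)\le H^\epsilon_{\min}(A')_\phi,\qquad \ln[2d/(k\epsilon^2)]\le H_{\min}^\epsilon(A'|E)_\phi.
$$
*Then there are an isometry $W:\mathbb C^dK_A\to A$ and an isometry $Y$ from $BK_B$ into a space containing $\mathbb C^dA'B$ such that, for every unit vector $\psi$,*
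$$
\|YVW(\psi\otimes\Phi_k)-\psi\otimes\phi\|\le21\sqrt\epsilon,\qquad\|(\mathbb I-P)W(\psi\otimes\Phi_k)\|\le21\sqrt\epsilon.
$$

Take $\sigma=\xi^{\otimes\ell}$, with $\xi$ on $A^j$, together with a maximally mixed input to a noiseless system of dimension $D$. By asymptotic equipartition [18], Lemma 2 applies whenever $\ell\ge\ell_0$ and
$$
\ln d\le\ell I_\Theta(\xi)+\ln D-cj\sqrt\ell, \tag{5}
$$
where $c$ and $\ell_0$ depend only on $\epsilon$ and $|A|$. Here we choose $k=1$ for $\Theta=0$, and $k=\lceil e^{\ell[S(\xi)-I_0(\xi)]/2}\rceil$ for $\Theta={\rm ea}$.

**Lemma 3.** (Neutral Messages) *Let $\xi$ be a state on $A^j$ and $0<r<I_\Theta(\xi)/j$. Let $\tau_t$ be the output of $\mathcal N^{\otimes j}\circ\mathcal U_t$ on a purification of $\xi$, including the purifying system. For $n=j\ell$, a system of dimension $\lceil e^{nr}\rceil$ has an encoder and a decoder with*
$$
\int dt\,\|\Lambda_t(\psi)-\psi\otimes\tau_t^{\otimes\ell}\|_1\to0,
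$$
*uniformly over inputs $\psi$, which may include a reference. The receiver holds all of $\tau_t^{\otimes\ell}$.*

Now discard $\tau_t^{\otimes \ell}$ and replace $\mathcal E$ by $\int ds\,\mathcal U_s\circ\mathcal E$. This transmits a neutral system at any rate below $Q_\Theta$, for every offset, with vanishing diamond-norm error.

**Lemma 4.** (Synchronisation) *(i) With $N$ uses of an aperiodic channel, the receiver can estimate $t$ with mean square error $O(1/N)$ on the circle, uniformly in $t$.*

*(ii) Suppose also that $\Delta_{\mathcal N}>0$ and $Q_\Theta>0$. For all $\epsilon,\theta>0$ there is $c_0$ such that, for large $n$, at most $\theta n$ uses give an estimate with $\Pr(|\hat t-t|>c_0/n)\le\epsilon$ for every $t$.*

Sending a clock alongside a code goes back to Refs. [3,5]. We now assemble the protocol.

*Step 1: Side resources.* Assume $\varphi^\infty(R')>0$. Taking $p$ uniform on many interior points shows that two distinct interior points are asymptotically $R'$-compatible. Hence $Q_\Theta>0$. Limit points of the averaged one-site marginals of their states $\xi_{x,j}$ show that $\Delta_{\mathcal N}>0$.

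The main code will occupy at most $m/R'\le nR/R'$ uses. Fix $\epsilon$. By Lemmas 3 and 4, the remaining uses provide two things. The first is an asymptotically noiseless neutral system of dimension $e^{4\kappa m}$, for some $\kappa>0$. The second is an estimate $\hat t$ such that $s=t-\hat t$ satisfies $|s|\le c_0/m$, except with probability $\epsilon$. The receiver applies $\mathcal U_{-\hat t}$ to the main outputs. By covariance, this replaces $t$ by $s$.

*Step 2: Choosing a compatible set.* Choose $\delta\le\epsilon/c_0$ so that $s_M$ varies by at most $\kappa$ over distance $\delta$. Take a finite $\delta$-net of $[0,\Delta_M]$, and assign each level $w$ to a net point $x$ with $|w/m-x|\le\delta$. This gives $L=\bigoplus_xL_x$, with projectors $\Pi_x$ and $\ln\dim L_x\le m[s_M(x)+2\kappa]$ for large $m$.

By the finite minimax theorem, there is a distribution $\mu$ on asymptotically $R'$-compatible subsets of the net with
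$$
\mu_x:=\sum_{X\ni x}\mu(X)\ge\varphi^\infty(R')\quad\text{for all }x.
$$
The sender measures with Kraus operators $J_X=\sum_{x\in X}\sqrt{\mu(X)/\mu_x}\,\Pi_x$ and sends the outcome $X$ through the neutral system. The channel $\Lambda^{\rm id}=\sum_XJ_X(\cdot)J_X$ is covariant. By Cauchy–Schwarz,
$$
F(\xi,\Lambda^{\rm id})=\sum_X({\rm tr}J_X\xi)^2\ge\Big(\sum_X\sqrt{\mu(X)}\,{\rm tr}J_X\xi\Big)^2=\Big(\sum_x\sqrt{\mu_x}\,{\rm tr}\,\Pi_x\xi\Big)^2\ge\varphi^\infty(R'). \tag{6}
$$
It remains to transmit $\bigoplus_{x\in X}L_x$ for a given $X$.

*Step 3: One code for each energy.* Fix a large $\ell$, and put $j=\lfloor m/(R'\ell)\rfloor$ and $\sigma_x=\xi_{x,j}^{\otimes\ell}$. As $n\to\infty$, the environment states of the $\sigma_x$ approach one another in trace norm. Their mean energies are $mx+e_0+o(m)$, with $e_0$ independent of $x$, and their energy variances are $O(m^2/\ell)$.

Take $\ell$ so large that the last term of Eq. (5) is below $\kappa m/2$, and that $\sigma_x$ has energy within $\delta m$ of $mx+e_0$ with probability at least $1-\epsilon$. Let $P$ project onto this energy window. With $D=\lceil e^{3\kappa m}\rceil$, Lemma 2 gives a code $(W_x,Y_x)$ for all of $L_x$. By Uhlmann's theorem, the receiver can then map the residual vectors $\phi_x$ to one common vector $\phi$, with error $o(1)$.

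For $\Theta={\rm ea}$, the rank $k$ depends on $x$. As in Ref. [15], the parties extract $\Phi_k$ from an embezzling state [14]. This uses local isometries and returns the embezzling state, with total error at most $\epsilon$.

*Step 4: Running the codes in superposition.* The sender coherently writes $x$ into a label, encodes controlled on it, and sends the label through the neutral system. The receiver decodes controlled on the label.

Let $\psi\in L_x$ be a unit vector. Since $|s|\delta m\le\epsilon$, the unitary $U_s$ multiplies the encoded vector by $e^{-is(mx+e_0)}$, up to error $\epsilon+42\sqrt\epsilon$. It multiplies $\psi$ by $e^{-ismx}$, up to error $\epsilon$. Suppressing the embezzling state, the protocol therefore maps
$$
\psi\mapsto e^{-ise_0}|x\rangle\otimes U_s\psi\otimes\phi
$$
with error $O(\sqrt\epsilon)+o(1)$. Errors for different $x$ carry orthogonal labels, so the same bound holds for superpositions.

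Finally, the receiver uncomputes the label and applies $\mathcal U_{\hat t}$. For every $t$, the channel $\Lambda_t$ is then within $O(\sqrt\epsilon)+o(1)$ of $\mathcal U_t\circ\Lambda^{\rm id}$ in diamond norm. Fact 1 and Eq. (6) complete the proof. $\square$

## IV. Thermodynamic Criterion of Transmission

### A. The Capacity as a Ratio of Free Energies

For temperatures $T_1,T_2>0$ and an output state $\omega$ of $\mathcal N^c$, define
$$
\Omega_M(T_1,T_2):=T_1\ln{\rm tr}\,e^{H_M/T_1}+T_2\ln{\rm tr}\,e^{-H_M/T_2},
$$
$$
\Omega_\omega(T_1,T_2):=\max_{\mathcal N^c(\rho)=\omega}\big[{\rm tr}(H_A\rho)+T_1I_\Theta(\rho)\big]-\min_{\mathcal N^c(\rho)=\omega}\big[{\rm tr}(H_A\rho)-T_2I_\Theta(\rho)\big].
$$
The first is the difference between the free energies of $M$ at temperatures $-T_1$ and $T_2$. The second is its counterpart for the channel, with $I_\Theta$ in the role of entropy.

**Theorem 2.** (Capacity for Energy-Carrying Systems) *Let $\mathcal N$ be covariant and aperiodic.*

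*(i) With entanglement assistance, or without assistance if $\mathcal N$ is degradable,*
$$
C_\Theta=\sup_\omega\ \inf_{T_1,T_2>0}\frac{\Omega_\omega(T_1,T_2)}{\Omega_M(T_1,T_2)}. \tag{7}
$$

*(ii) In general, $C_0$ is the supremum of the rates $R$ at which every finite subset of $[0,\Delta_M]$ is asymptotically $R$-compatible, or zero if there are none.*

*Proof.* (i) By Theorem 1, $C_\Theta$ is the supremum of the rates with $\varphi(R)=1$, that is, those at which every finite set is $R$-compatible. Define the channel's entropy curves by
$$
s_\omega(y):=\max\{I_\Theta(\rho):\mathcal N^c(\rho)=\omega,\ {\rm tr}(H_A\rho)=y\},
$$
with value $-\infty$ if no such state exists. For each $x$, the pairs $(\omega,e)$ with $Rs_M(x)\le s_\omega(Rx+e)$ form a compact set. By the finite intersection property, $\varphi(R)=1$ exactly when one pair satisfies
$$
Rs_M(x)\le s_\omega(Rx+e)\quad\text{for all }x. \tag{8}
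$$
The function $s_\omega$ is concave and upper semicontinuous, so Eq. (8) is equivalent to the same order between Legendre transforms. Separating the two signs of the slope, this reads
$$
RT_1\ln{\rm tr}\,e^{H_M/T_1}+e\le\max_{\mathcal N^c(\rho)=\omega}[T_1I_\Theta(\rho)+{\rm tr}(H_A\rho)],
$$
$$
RT_2\ln{\rm tr}\,e^{-H_M/T_2}-e\le\max_{\mathcal N^c(\rho)=\omega}[T_2I_\Theta(\rho)-{\rm tr}(H_A\rho)]
$$
for all $T_1,T_2>0$. Slope zero follows by continuity. A suitable $e$ exists exactly when the sum of the two inequalities always holds. That sum is $R\,\Omega_M\le\Omega_\omega$.

(ii) Achievability is Theorem 1. Conversely, suppose $F^0_n(R)\to1$, fix a finite set $X$, and send a purification of $\xi=|X|^{-1}\sum_x\pi_{w_x}$. The encoder has Kraus operators that each shift the energy by a fixed amount. By averaging, the fidelity conditioned on one of them tends to one.

By Uhlmann's theorem, the state of $L'E^n$ in this branch approaches a product $\xi_{L'}\otimes\omega_n$. Project $L'$ onto the sector $w_x$, which has probability tending to $1/|X|$, and call the resulting channel input $\xi_{x,n}$. Its energy is $w_x$ plus a shift independent of $x$, and the state it induces on $L'E^n$ approaches $\pi_{w_x}\otimes\omega_n$. Fannes' inequality gives $I_0(\xi_{x,n})=S(L'|E^n)\ge\ln d_{w_x}-o(n)$. Hence $X$ is asymptotically $R$-compatible. $\square$

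### B. Relation to Landauer's Principle

In Eq. (7), a bit counts as $k_BT\ln2$ of energy, as in Ref. [1]. Here, however, the comparison must hold at *all* temperatures. High temperatures test the ability to carry information and give $C_\Theta\le Q_\Theta/\ln|M|$. Low temperatures test the ability to carry energy and give $C_\Theta\le\Delta_{\mathcal N}/\Delta_M$.

These two abilities compete, because one $\omega$ must serve for both. Let $A$ be a qutrit with energies $0,1,2$, and let $\mathcal N$ apply $(-1)^{H_A}$ with probability $p\in(0,1/2)$. This channel is degradable, and fixing $\omega$ amounts to fixing the population $u$ of the middle level. For a qubit $M$ with $\Delta_M=1$, the two temperature limits give
$$
C_\Theta\le\max_u\min\{2(1-u),\ 1-u+h_2(u)\}<1.55,
$$
where $h_2$ is the binary entropy in bits. Yet $\Delta_{\mathcal N}/\Delta_M=2$, and $Q_\Theta/\ln2\to\log_23>1.58$ as $p\to0$.

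### C. A No-Go Result and the Failure of the Strong Converse

**Corollary 1.** *For every covariant aperiodic channel and either $\Theta$, we have $C_\Theta>0$ if and only if $Q_\Theta>0$ and $H_A\notin\mathcal S$. If $H_A\in\mathcal S$, then $F_n^\Theta(R)\to0$ for every $R>0$.*

*Proof.* The condition $Q_\Theta>0$ is clearly necessary. If $H_A\in\mathcal S$, Eq. (1) shows that compatible sets have at most one point. Then $\varphi=0$, and $F_n^0\le F_n^{\rm ea}\to0$.

Conversely, let $\rho_0,\rho_1$ attain $\Delta_{\mathcal N}>0$, and choose $\xi$ on some $A^j$ with $I_\Theta(\xi)\ge1+\ln|A|$. The states $[\rho_0+\theta x(\rho_1-\rho_0)]\otimes\xi$ have a common environment state and $I_\Theta\ge1$. For small $\theta>0$, their tensor powers, padded with a fixed pure state, show asymptotic compatibility at rate $\theta\Delta_{\mathcal N}/(j+1)$. $\square$

For comparison, when $H_A\in\mathcal S$, the bound of Ref. [7, Theorem 1] limits the fidelity to $1/2+o(1)$.

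**Corollary 2.** (Fidelity Staircase) *Consider an additive pair with $\Delta_{\mathcal N}>0$, and accompany each channel use by a noiseless neutral system of dimension $D$. If $R\ln|M|<\ln D$ and $R\Delta_M/\Delta_{\mathcal N}$ is not an integer, then*
$$
\lim_{n\to\infty}F_n^\Theta(R)=\frac1{\lceil R\Delta_M/\Delta_{\mathcal N}\rceil}.
$$

*Proof.* A maximally mixed input to the neutral system ensures (c). So a set is compatible exactly when its diameter is at most $\Delta_{\mathcal N}/R$. Put $k=\lceil R\Delta_M/\Delta_{\mathcal N}\rceil$. Then $k$ intervals of that length cover $[0,\Delta_M]$, so $\varphi\ge1/k$. For $k\ge2$, take $k$ equally spaced points from $0$ to $\Delta_M$. They are pairwise incompatible, so $\varphi\le1/k$. Now apply Theorem 1. $\square$

Thus $\Delta_{\mathcal N}$ is the range of energy that one channel use can carry coherently when neutral qubits are plentiful. Its square is the Heisenberg-limit coefficient of Ref. [10].

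## V. Transmitting Thermal Systems

Qubit erasure, dephasing and amplitude damping all have $H_A\in\mathcal S$, so their worst-case fidelity vanishes. We therefore consider a weaker task, close to the locally thermal setting of Ref. [1]: preserving the correlations of a thermal message with its purification.

Let $\gamma\propto e^{-H_M/T}$ with $0<T\le\infty$, and let ${\rm Var}_\gamma$ be its energy variance. For finite $T$, this is $T^2$ times the heat capacity. Let $F_{n,\gamma}^\Theta(R)$ be the supremum of $F(\gamma^{\otimes m},\Lambda)$ over codes.

For Hermitian $h$ on $E$, put $v_h=\mathcal N^{c\dagger}(h^2)-H_A^2$. Define
$$
v(\rho):=\inf_{h:\,\mathcal N^{c\dagger}(h)=H_A}{\rm tr}(\rho v_h),\qquad v_\Theta(r):=\sup_{\rho:\,I_\Theta(\rho)\ge r}v(\rho),
$$
with $v=\infty$ if $H_A\notin\mathcal S$. The function $v$ is nonnegative and concave. It is the least noise with which the environment can read the input energy. Without the rate constraint, $4\sup_\rho v(\rho)$ is the regularised Fisher information of Ref. [10].

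**Theorem 3.** (Optimal Fidelity for Thermal Messages) *Let $\mathcal N$ be covariant and aperiodic, let $(\Theta,\mathcal N)$ be an additive pair, and put $r=RS(\gamma)$. If $r<Q_\Theta$, then*
$$
\lim_{n\to\infty}F^\Theta_{n,\gamma}(R)=\left(1+\frac{R\,{\rm Var}_\gamma}{2v_\Theta(r)}\right)^{-1/2}.
$$
*If $r>Q_\Theta$, the limit is zero.*

Consider qubits with $H=|1\rangle\langle1|$. Erasure with probability $p<1/2$ has $v(\rho)=\frac{1-p}p{\rm Var}_\rho(H)$. For maximally mixed message qubits and $R<1-2p$, the unassisted limit is therefore $[1+Rp/(2-2p)]^{-1/2}$. Amplitude damping with probability $p$ has $v(\rho)=\frac{1-p}p\langle1|\rho|1\rangle$. There, the best input is the most excited one that still supports the rate.

In the proof we write $a=R\,{\rm Var}_\gamma$ and $F_b=(1+a/(2b))^{-1/2}$.

### A. Proof of the Upper Bound

Write $\gamma^{\otimes m}=\sum_wp_w\pi_w$, with mean energy $\bar w$. The variable $x=(w-\bar w)/\sqrt n$ converges in law to $N(0,a)$. Fix a large $z_0$, and call $w$ *typical* if $|x|\le z_0$ and $p_w\ge n^{-2}$. The Gibbs form of $\gamma$ gives $\ln d_w\ge nr-o(n)$ for typical levels. The other levels have vanishing total weight as $n\to\infty$ and then $z_0\to\infty$. For $r>Q_\Theta$, Eq. (4) and Lemma 1 with $P=Z=\mathbb I$ now give limit zero.

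Let $r<Q_\Theta$. We may assume $v_\Theta(r)<\infty$, and we fix $b>v_\Theta(r)$. By Sion's minimax theorem, a single feasible $h$ has ${\rm tr}(\rho v_h)<b$ whenever $I_\Theta(\rho)\ge r$. The set of such $h$ is convex and invariant under time translation. Averaging over time, we may assume $[v_h,H_A]=0$. By compactness, there are $b'<b$ and $\delta>0$ such that $I_\Theta(\rho)\ge r-2\delta$ implies ${\rm tr}(\rho v_h)\le b'$.

Let $P$ project onto $\sum_i(v_h)_i\le nb$. By Lemma 1 applied to $\mathbb I-P$, for typical $w$ the vector $g_w$ differs negligibly from $g'_w=\Gamma_wP\Psi_w$.

Measure $H_G+\sum_ih_i$ and write the outcome as $\bar w+\sqrt n\,y$. Let $q(y|w)$ be its weight in $g'_w$, and put $z=y-x$. A Taylor expansion gives, for small $\lambda$,
$$
e^{-\lambda H_A/2}\mathcal N^{c\dagger}(e^{\lambda h})e^{-\lambda H_A/2}=\mathbb I+\tfrac12\lambda^2v_h+O(|\lambda|^3)\le\exp\big(\tfrac12\lambda^2v_h+c|\lambda|^3\big).
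$$
The vector $P\Psi_w$ still obeys Eq. (3). Taking the expectation of the $n$th tensor power in this vector, at $\lambda/\sqrt n$, yields
$$
\sum_yq(y|w)e^{\lambda z}\le e^{b\lambda^2/2+o(1)}, \tag{9}
$$
uniformly for bounded $\lambda$. In particular, the outcomes with $|z|>z_0$ have weight $O(e^{-z_0})$.

Let a prime restrict sums to typical $w$ and $|z|\le z_0$. Up to an error that vanishes as $n\to\infty$ and then $z_0\to\infty$, Eq. (4) is at most
$$
\sum_y\Big({\sum_w}'p_w\sqrt{q(y|w)}\Big)^2\le\sum_y\Big[\sum_wp_we^{-(y-x)^2/(4b)}\Big]\Big[{\sum_w}'p_wq(y|w)e^{z^2/(4b)}\Big].
$$
The first bracket converges uniformly in $y$ to $F_b\,e^{-y^2/(2a+4b)}$. The right-hand side therefore equals
$$
F_b{\sum_{w,y}}'p_wq(y|w)f(x,z)+o(1),\qquad f(x,z):=\exp\Big[\frac{z^2}{4b}-\frac{(x+z)^2}{2a+4b}\Big].
$$
The coefficient of $z^2$ in the exponent is positive. Hence $f(x,\cdot)$ is a positive mixture of the functions $e^{\lambda z}$, with Gaussian weight in $\lambda$. For $|x|,|z|\le z_0$, large $|\lambda|$ contribute uniformly little. So Eq. (9) gives
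$$
{\sum_y}'q(y|w)f(x,z)\le\mathbb E_{z\sim N(0,b)}f(x,z)+o(1)=\sqrt2\ \mathbb E_{z\sim N(0,2b)}e^{-(x+z)^2/(2a+4b)}+o(1).
$$
The last expression is a bounded continuous function of $x$, with mean $1$ under $N(0,a)$. Thus $\limsup F^\Theta_{n,\gamma}(R)\le F_b$, and we let $b\downarrow v_\Theta(r)$. $\square$

### B. Proof of the Lower Bound

Here the same channel uses carry the message and reveal the offset.

**Lemma 5.** (Rate and Fisher Information) *For an additive pair, let $r<Q_\Theta$ and $0<b<v_\Theta(r)$. For all large $j$, some state $\xi$ on $A^j$ has $I_\Theta(\xi)>jr$, and its family $\tau_t$ from Lemma 3 has quantum Fisher information $\mathcal F\ge4jb$.*

Such $b$ exist. Indeed, the constraint $I_\Theta(\rho)\ge r$ admits a full-rank $\rho$. If $v(\rho)$ vanished, a minimiser would satisfy $hV=VH_A$, contradicting aperiodicity.

The sender compresses $\gamma^{\otimes m}$ at a rate slightly above $r$ and applies Lemma 3 with this $\xi$. The receiver obtains the message together with $\tau_t^{\otimes\ell}$, where $j\ell=n-o(n)$.

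The receiver then estimates $t$ in two stages, as in Ref. [20]. By Lemma 4(i), a separate $n^{0.9}$ uses reduce the offset to $|s|\le n^{-0.4}$, with probability tending to one. On each copy of $\tau_s$, the receiver measures the symmetric logarithmic derivative at $s=0$. The outcomes are bounded, with mean $\mathcal Fs+O(s^2)$ and variance $\mathcal F+o(1)$. By the central limit theorem, the final estimate satisfies
$$
\sqrt n(\hat t-t)\to N(0,j/\mathcal F)\quad\text{in law}.
$$

The receiver applies $\mathcal U_{\hat t}$ to the message. On a purification of $\gamma^{\otimes m}$, the rotation $U_{-t}$ in Fact 1 acts as a unitary on the reference. The fidelity is therefore
$$
\mathbb E\,\big|{\rm tr}[\gamma e^{-i(\hat t-t)H_M}]\big|^{2m}+o(1)\to(1+2aj/\mathcal F)^{-1/2}\ge F_b.
$$
Letting $b\uparrow v_\Theta(r)$ completes the proof. $\square$

## VI. Conclusion

When energy has to be transmitted coherently, a channel's quantum capacity no longer tells us what it can carry. For covariant aperiodic channels that are entanglement-assisted or degradable, the answer is given by a family of entropy curves. They determine the capacity through a comparison of free energies, and the fidelity above capacity through a covering problem. For thermal messages, the limiting fidelity is set by the energy fluctuations of the message and by how accurately the environment can read them.

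Several questions remain. We have not determined the limiting fidelities for general unassisted channels, or the behaviour at the discontinuities of $\varphi$. It would also be interesting to treat incommensurate spectra and noncommuting conserved quantities.

## Appendix: Proofs of the Lemmas

### 1. Proof of Lemma 1

Write $d=d_w$. Let $\zeta=\int\rho^{\otimes n}d\rho$, with the Hilbert–Schmidt measure, and let $\nu=(n+1)^{|A|^2}$. Every permutation-invariant state is at most $\nu\zeta$ [12]. Since $\zeta$ commutes with all $U^{\otimes n}$, it commutes with every permutation-invariant operator. Hence $O_\rho=\zeta^{-1}\rho^{\otimes n}$ satisfies $0\le O_\rho\le\nu\mathbb I$ and $\int O_\rho\,d\rho=\mathbb I$.

Put $u_\rho=O_\rho P\Psi_w/\nu$, so that $P\Psi_w=\nu\int u_\rho\,d\rho$. The preceding facts give the following bounds on the norm and the marginals:
$$
\|u_\rho\|^2\le{\rm tr}(P\rho^{\otimes n}),\qquad(u_\rho)_{A^n}\le\rho^{\otimes n},\qquad(u_\rho)_{L'K}\le\pi_w\otimes\chi_K. \tag{10}
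$$
The first two show that $\|\sqrt Z\Gamma_wu_\rho\|^2$ is at most the minimum in the statement. It remains to show that $\|\Gamma_wu_\rho\|$ is negligible when
$$
\ln d>n(I+\delta),\qquad I:=I_\Theta(\rho). \tag{11}
$$
Let $\Pi=Y^\dagger|\Phi^{(w)}\rangle\langle\Phi^{(w)}|Y$.

*Entanglement-assisted case.* Let $\phi_{A'BE}$ be the image under $V$ of a purification of $\rho$. By Eq. (10), $V^{\otimes n}u_\rho=X\phi^{\otimes n}$ for a contraction $X:A'^n\to L'KG$.

Apply entropy-typical projectors of width $\delta/3$ on $A'^n$, $B^n$ and $E^n$ to $\phi^{\otimes n}$, obtaining $\phi'$. The error is exponentially small uniformly in $\rho$, because ${\rm tr}\sqrt\sigma\le\sqrt{\dim\sigma}$ bounds an exponential moment of $-\ln\sigma$ for every state $\sigma$. Typicality gives
$$
\phi'_{A'^nB^n}\le e^{n(2I+\delta)}\phi_{A'}^{\otimes n}\otimes\phi_B^{\otimes n}.
$$
The test $\Pi$ accepts a product of $\pi_w$ and any state of the receiver with probability at most $d^{-2}$. By Eqs. (10) and (11),
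$$
\|\sqrt\Pi X\phi'\|^2\le e^{n(2I+\delta)}d^{-2}\le e^{-n\delta}.
$$

*Degradable case.* We adapt the blowing-up argument of Beigi and Tomamichel [13], adding a filter that keeps the input constrained.

By concavity and compactness, there is a finite family of Hermitian operators $N$ with $I_0(\sigma)\le{\rm tr}(N\sigma)$ for all $\sigma$, such that each $\rho$ has a member with ${\rm tr}(N\rho)\le I+\delta/5$. Fix this member, and put $\bar N=\frac1n\sum_iN_i$ and $a_i=I+i\delta/5$.

By Eq. (10), $u_\rho$ is exponentially close to its projection onto $\bar N\le a_2$. Expanding in a basis of $G$ that resolves the shared permutation fixes $K$. It therefore suffices to show that $f=\langle u|V_n^\dagger\Pi V_n|u\rangle<e^{-n^{1/4}}$ for large $n$. Here $V_n=V^{\otimes n}$, the decoder is arbitrary, and $u$ is a unit vector on $L'A^n$ supported on $\bar N\le a_2$.

Suppose otherwise, and let $D=\lceil n^{2/3}\rceil$. Let $\Upsilon$ be the average, over sets of $D$ sites, of the projector on which the mean of $N$ over those sites is at most $a_3$. Hoeffding's inequality for sampling without replacement [23] gives $\Upsilon\ge1-e^{-cD}$ on $\bar N\le a_2$, and $\Upsilon\le e^{-cD}$ on $\bar N>a_4$.

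Set $y=\Pi V_nu$ and $z=\Upsilon V_n^\dagger y$. Then $\|z\|\ge|\langle u|z\rangle|\ge f/2$. Thus $\hat z=z/\|z\|$ has weight $o(1)$ on $\bar N>a_4$. Subadditivity gives
$$
I_0(\hat z_{A^n})\le n\langle\hat z|\bar N|\hat z\rangle\le na_4+o(n). \tag{12}
$$

For an operator on $B^nE^n$, let $\|\cdot\|_\pi$ be the infimum of $\sum_i\|X_i\|_\infty\|X_i'\|_\infty$ over its decompositions $\sum_iX_i\otimes X_i'$ across $B^n:E^n$. This norm is submultiplicative. We use two results of Ref. [13, Lemmas 2 and 3]:

- A contraction on $D$ pairs $B_iE_i$ has $\|\cdot\|_\pi\le|B|^{2D}$.
- For $3\le D\le n/2$, the projector $V_nV_n^\dagger$ is within $2^{-cD^2/n}$, in operator norm, of an operator with $\|\cdot\|_\pi\le(2|B|^2)^D2^{nh_2(D/n)}$.

Conjugate each term of $\Upsilon$ by $V$ on its $D$ sites, and call the result $\tilde\Upsilon$. Then $V_nz=\tilde\Upsilon V_nV_n^\dagger y$. Since $2^{-cD^2/n}/f\to0$, the vector $V_n\hat z$ is $o(1)$-close to a unit vector
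$$
z'=\sum_i\lambda_i(X_i\otimes X_i')y,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le e^{o(n)},
$$
where $X_i,X_i'$ are contractions.

The vector $y$ is the image of $\Phi^{(w)}\otimes g$, with $\|g\|\le1$, under the receiver's contraction $Y^\dagger$. Hence $y_{L'E^n}\le\pi_w\otimes g_{E^n}$. By Cauchy–Schwarz, $z'_{L'E^n}\le e^{o(n)}\pi_w\otimes\tau$ for some state $\tau$, so $S(L'|E^n)_{z'}\ge\ln d-o(n)$. Fannes' inequality then gives $I_0(\hat z_{A^n})\ge\ln d-o(n)$. This contradicts Eqs. (11) and (12). $\square$

### 2. Proof of Lemma 2

We use the decoupling theorem of Ref. [11]. If a completely positive map $\mathcal T$ has Choi state $\tau_{A'E}$, then every state $\rho_{AC}$ satisfies, for Haar-random $U$,
$$
\mathbb E_U\|\mathcal T(U\rho U^\dagger)-\tau_E\otimes\rho_C\|_1\le e^{-\frac12H^\epsilon_{\min}(A|C)_\rho-\frac12H^\epsilon_{\min}(A'|E)_\tau}+12\epsilon.
$$

The first hypothesis implies $2dk\le|A|$. Let $\Xi=\Phi_{2d}\otimes\Phi_k$, with reference halves $L'K_B$ and with the other halves embedded in $A$. Put $\Xi_U=\sqrt{|A|\sigma}\,U\Xi$. We apply the theorem twice.

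- With $\mathcal T=|A|\,{\rm tr}(\sigma\,\cdot)$ and $C=L'K_B$, the marginal $(\Xi_U)_{L'K_B}$ is on average within $13\epsilon$ of the maximally mixed state.
- With $\mathcal T=|A|\,{\rm tr}_B[V\sqrt\sigma(\cdot)\sqrt\sigma V^\dagger]$ and $C=L'$, the marginal $(V\Xi_U)_{L'E}$ is on average within $13\epsilon$ of $\mathbb I/(2d)\otimes\phi_E$.

Also $\mathbb E_U\|(\mathbb I-P)\Xi_U\|^2\le\epsilon$. Fix $U$ for which the three quantities sum to at most $27\epsilon$.

Uhlmann's theorem and the Powers–Størmer inequality give isometries $W,Y$ such that both $\|W\Xi-\Xi_U\|$ and $\|YV\Xi_U-\Phi_{2d}\otimes\phi\|$ are at most $\sqrt{27\epsilon}$. Let $X_1\psi$ and $X_2\psi$ be the two error vectors in the statement, for $\psi\in\mathbb C^{2d}$. The triangle inequality gives
$$
\frac1{2d}{\rm tr}(X_1^\dagger X_1+X_2^\dagger X_2)\le216\epsilon.
$$
The $d$ smallest eigenvalues of $X_1^\dagger X_1+X_2^\dagger X_2$ are thus at most $432\epsilon<21^2\epsilon$. Restrict $W$ to the span of the corresponding eigenvectors. $\square$

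### 3. Proof of Lemma 3

Let $P_e$ be the energy projectors of $A^n$. Apply Lemma 2, with $\sigma=\xi^{\otimes\ell}$, to the isometry $\tilde V=\sum_eV^{\otimes n}P_e\otimes|e\rangle_C$, whose environment is $E^nC$.

Tracing out $C$ averages the input over time. By covariance, this changes the state of $A'E^n$ only by a channel on $E^n$, which cannot lower the conditional min-entropy. Conditioning on $C$ lowers it by at most $2\ln|C|=O(\ln n)$ [18]. The rate $r$ is therefore admissible for every fixed $\epsilon$ and large $n$.

Measure $C$ with the POVM $|t\rangle\langle t|\,dt$, where $|t\rangle=\sum_ee^{iet}|e\rangle$. Since $\langle t|\tilde V=V^{\otimes n}U_t$, the actual output becomes $\Lambda_t(\psi)$ and the ideal output becomes $\psi\otimes\tau_t^{\otimes\ell}$, each with $t$ uniform. The trace distance cannot increase. $\square$

### 4. Proof of Lemma 4

(i) Process tomography estimates the Choi operator $J_t$ of $\mathcal N\circ\mathcal U_t$ with mean square error $O(1/N)$. Its Fourier components $J^{(k)}$ are orthogonal, so
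$$
\|J_t-J_{t'}\|_2^2=\sum_k\|J^{(k)}\|_2^2\,|e^{ik(t-t')}-1|^2.
$$
By aperiodicity, this vanishes only at $t=t'$, and there only to second order. It is thus at least $c|t-t'|^2$. Choose $\hat t$ so that $J_{\hat t}$ is closest to the estimate.

(ii) Spend half of the uses on (i). After correction, the offset satisfies $|s|\le c_1/\sqrt n$, except with probability $\epsilon/4$.

Let $\rho_0,\rho_1$ attain $\Delta_{\mathcal N}$. Choose purifications $\psi_0,\psi_1$ whose marginals on a neutral purifying system $A'$ have orthogonal supports. For $N=\lfloor\delta n\rfloor$, the sender prepares
$$
\frac1{\sqrt{N+1}}\sum_{l=0}^N\psi_1^{\otimes l}\otimes\psi_0^{\otimes(N-l)}.
$$
The system $A^N$ goes directly through the channel, and $A'^N$ is sent by Lemma 3. For small $\delta$, the remaining uses suffice.

The $l$th term has mean energy $l\Delta_{\mathcal N}$ plus a constant, and variance at most $N\|H_A\|_\infty^2$. Different terms have orthogonal supports on $A'^N$. Up to a global phase, $U_s$ therefore multiplies the terms by $e^{-isl\Delta_{\mathcal N}}$, with total error at most $c_1\sqrt\delta\|H_A\|_\infty$. Choose $\delta$ so that this is below $\epsilon/4$.

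The vectors $V\psi_0$ and $V\psi_1$ have equal marginals on $E$ and orthogonal marginals on $BA'$. Hence an isometry on $BA'$ maps $V\psi_i$ to $|i\rangle\otimes g$, with $g$ independent of $i$. The receiver thereby obtains $(N+1)^{-1/2}\sum_le^{-isl\Delta_{\mathcal N}}|l\rangle$. A Fourier measurement determines the small angle $s\Delta_{\mathcal N}$ to within $O(1/(\epsilon N))$, except with probability $\epsilon/4$. $\square$

### 5. Proof of Lemma 5

The argument combines a projection onto one-site terms with the integration by parts behind the van Trees inequality [21].

By concavity and nonnegativity of $I_\Theta$ and $v$, there is a full-rank $\rho$ with $I_\Theta(\rho)>r$ and $v(\rho)>b$. Choose $\eta>0$ with $(1-\eta)v(\rho)>b$. Let $\mu$ be a probability density on traceless Hermitian operators $\theta$ that is the square of a smooth bump function. Take its support so small that $\rho+\theta\ge(1-\eta)\rho$ and $I_\Theta(\rho+\theta)>r$ there. Put
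$$
\xi=\int(\rho+\theta)^{\otimes j}\mu(\theta)\,d\theta.
$$
Concavity gives $I_\Theta(\xi)>jr$. The purification formula for the Fisher information [19] reads
$$
\mathcal F/4=\min_{h=h^\dagger\text{ on }E^j}\big\|(hV^{\otimes j}-V^{\otimes j}H_{A^j})\sqrt\xi\big\|_2^2.
$$
By convexity, take a permutation-invariant minimiser $h$.

For Hermitian $g$ on one copy of $E$, define $q_\sigma(g)=\|(gV-VH_A)\sqrt\sigma\|_2^2$. This is convex in $g$ and monotone in $\sigma$. It equals ${\rm tr}(\sigma v_g)$ when $\mathcal N^{c\dagger}(g)=H_A$.

Let $\phi_\theta$ be the image under $V$ of a purification of $\rho+\theta$, and let $X=h-\sum_i(VH_AV^\dagger)_i$. Then $\mathcal F/4=\int\|X\phi_\theta^{\otimes j}\|^2\mu$. Let $\beta(\theta)$ be the mean of $X$ in $\phi_\theta^{\otimes j}$. Let $h_\theta$ be the partial expectation of $h$ over all sites but one, shifted by a scalar so that $h_\theta-VH_AV^\dagger$ has mean zero in $\phi_\theta$.

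Keep the component of $X\phi_\theta^{\otimes j}$ along $\phi_\theta^{\otimes j}$, and the $j$ components orthogonal to $\phi_\theta$ at exactly one site. These are mutually orthogonal, so
$$
\mathcal F/4\ge\int[\beta^2+j\,q_{\rho+\theta}(h_\theta)]\mu\ge\int\beta^2\mu+j(1-\eta)q_\rho(\bar h),\qquad\bar h:=\int h_\theta\,\mu. \tag{13}
$$

Suppose $\mathcal F\le4jb$ for infinitely many $j$. In any traceless direction $\vartheta$, we have $\partial_\vartheta\beta=j\,{\rm tr}\{\vartheta[\mathcal N^{c\dagger}(h_\theta)-H_A]\}$. Integration by parts and Cauchy–Schwarz give
$$
\big|{\rm tr}\{\vartheta[\mathcal N^{c\dagger}(\bar h)-H_A]\}\big|\le\frac1j\Big(\int\beta^2\mu\Big)^{1/2}\Big(\int\frac{(\partial_\vartheta\mu)^2}\mu\Big)^{1/2}=O(j^{-1/2}).
$$
Shift $\bar h$ by a scalar so that ${\rm tr}\{\rho[\mathcal N^{c\dagger}(\bar h)-H_A]\}=0$. This does not increase $q_\rho(\bar h)$, and now $\mathcal N^{c\dagger}(\bar h)\to H_A$.

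In finite dimensions, it follows that there are Hermitian $g_j$ with $\mathcal N^{c\dagger}(g_j)=H_A$ and $g_j-\bar h\to0$. Equation (13) then gives $v(\rho)\le\liminf q_\rho(g_j)\le b/(1-\eta)$, a contradiction. $\square$
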